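\documentclass[english,preprint,aps,pre]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\e}{\varepsilon}
\newcommand{\pr}{\mathcal{P}}
\newcommand{\Pinfo}{\mathscr{P}}
\newcommand{\Pmax}{\mathcal{P}_{\max}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator{\trace}{tr}

\begin{document}

\title{Thermodynamic driving bounds the information that replicator networks with first-order exchange can use}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Information about a fluctuating environment bounds the productivity of replicators in a flow reactor. How much of this information can a chemical network actually use? We study networks of any size in which each species wins in at most one environment, species interconvert by first-order reactions with cycle affinity at most $F$, and growth phases are long. For every stationary ergodic environment with finitely many states, we derive an exact formula for the supremum of productivity. Thermodynamics enters it through a single number $h_F$, which lies above the entropy rate of the environment and which we bound independently of network size. For Markov environments and equally fast winners, detailed-balanced networks gain from memory if and only if some observable is positively correlated between consecutive environments. They approach the information bound if and only if the environment is itself a limit of detailed-balanced relaxation processes. For two-state Markov environments we solve the detailed-balanced problem at all replication rates: anticorrelations are worthless when the two winners are equally fast, and useful otherwise. In the symmetric case with equal rates, weak driving unlocks a gain of order $F^2$, up to logarithmic factors.
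\end{abstract}

\maketitle

\section*{Introduction}

Organisms use correlations with their surroundings to persist and reproduce, and this functional use of information is often taken to be a mark of life~\cite{KW}. For the origin of life, one would like to know how little chemistry it requires. Is it enough that molecules replicate and interconvert, or must their interconversion be powered?

Pi\~nero, Sowinski, Ghoshal, Frank and Kolchinsky~\cite{source} introduced a setting in which this question can be made precise. A reactor alternates between open phases, when replicators compete in a random environment, and closed phases, when exchange reactions redistribute their mass. The composition at the end of a closed phase is a bet on the next environment, as in Kelly's theory of gambling~\cite{Kelly}. These authors found the best bet and the resulting information bound on productivity. They also found that chemistry may be unable to place this bet: their network of two replicators profits from environments that tend to repeat, but not from those that tend to alternate. They traced the failure to the one-dimensional exchange dynamics and noted that more complex networks can avoid it. Longer memories and the relation to nonequilibrium thermodynamics were left open.

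Here we optimize over all networks of specialist replicators with first-order exchange, with any number of species and any depth of memory. The only resource that we limit is the thermodynamic force $F$ that drives the exchange reactions around a cycle. As in Ref.~\cite{source}, we work in the regime of long open phases.

Our main result is an exact formula for the best productivity in any stationary ergodic environment (Theorem~\ref{thm:main}). It rests on the fact that a limit on driving imposes just one constraint on the available strategies: their total logarithmic loss cannot fall below a number $h_F$. We then bound $h_F$ in terms of $F$ and the pair statistics of the environment (Theorem~\ref{thm:bound}). For Markov environments, we determine exactly when $h_0$, its value under detailed balance, is as large or as small as possible (Theorem~\ref{thm:markov}).

Applied to two-state Markov environments, these results decide when first-order exchange can exploit alternation. If the two winners are equally fast, no detailed-balanced network gains anything, however large it is. The obstacle is then thermodynamic, and four species suffice to overcome it in the symmetric case once there is any driving. If the winners differ in speed, suitable detailed-balanced networks do gain, and they can even approach the full information bound. The reason is a feature of flow reactors that has no counterpart in Kelly gambling: a wrong bet costs more in some environments than in others.

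\section*{Results}

\subsection*{Theoretical results}

We first describe the model and state the general results. All proofs are in the Methods.

\subsubsection*{Setup}

Time is divided into cycles of length $T$. Cycle $t$ consists of an inactive (closed) phase followed by an active (open) phase of length $\tau$ in environment $E_t$. The process $(E_t)$ is stationary and ergodic, with $m\ge2$ states $\e$ of probabilities $p_\e>0$. We write $E=E_1$ for the next environment, $Y=(E_0,E_{-1},\dots)$ for the past, and $h=H(E\vert Y)$ for the entropy rate. The pair distribution is $p_{\e\e'}=\Pr(E_1=\e,E_0=\e')$. By a Markov environment we mean a first-order Markov chain, with transition matrix $P_{\e\e'}=p_{\e\e'}/p_{\e'}$.

During an active phase in environment $\e$, the mass concentrations follow the dynamics of Ref.~\cite{source},
\begin{align}
\dot x_i=(\eta_{i,\e}\,a-\phi)\,x_i,\qquad a=\mu-X,\qquad X=\sum_i x_i .
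\label{eq:ode}
\end{align}
Here $\phi$ is the dilution rate, $a$ is the reactant concentration, and the total solute concentration equals its inflow value $\mu$. For each environment we fix the rate constant $\eta_\e>\phi/\mu$ of its winners, and we put
\begin{align}
w_\e:=\phi/\eta_\e,\qquad X^*_\e:=\mu-w_\e .
\end{align}
We speak of \emph{equal rates} when all $\eta_\e$ coincide.

A \emph{network} has finitely many species. Each species is labeled by one environment or is unlabeled, and every label occurs. We require $\eta_{i,\e}=\eta_\e$ if $i$ has label $\e$, and $0\le\eta_{i,\e}<\eta_\e$ otherwise. Species with the same label are neutral variants, such as isomers. Their proportions survive an active phase, which allows memory to extend over many cycles.

During an inactive phase the reactant is inert, and the replicators interconvert by first-order reactions. Taking the length of this phase as the unit of time for exchange, its effect is
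\begin{align}
x\mapsto Mx,\qquad M=e^{K}.
\end{align}
The rate matrix $K$ is irreducible, $K_{ij}$ is the rate of $j\to i$, its columns sum to zero, and every reaction has a reverse. The strength of driving is the largest cycle affinity~\cite{Schnakenberg},
\begin{align}
\FF(K):=\max\ \ln\frac{K_{i_2i_1}K_{i_3i_2}\cdots K_{i_1i_n}}{K_{i_1i_2}K_{i_2i_3}\cdots K_{i_ni_1}},
\end{align}
where the maximum is over simple cycles and is zero if there are none. It is the free energy dissipated per turn of a cycle, in thermal units. Exchange with no source of work obeys detailed balance, $\FF=0$. A positive affinity requires, for instance, light or a buffered fuel.

\subsubsection*{Productivity and memory}

Let $\Pi_\e$ be the diagonal projector onto the species with label $\e$. A long active phase removes all other species, so the composition $u_t$ at the end of cycle $t$ follows
\begin{align}
u_t=\Pi_{E_t}Mu_{t-1}/q_t,\qquad q_t=\one^\tp\Pi_{E_t}Mu_{t-1}.
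\label{eq:filter}
\end{align}
The number $q_t$ is the fraction of mass that was bet on the right environment. We define the \emph{loss} in environment $\e$ and the \emph{total loss} by
\begin{align}
\ell_\e(K):=-\lim_{n\to\infty}\frac1n\sum_{t\le n:\,E_t=\e}\ln q_t,\qquad L(K):=\sum_\e\ell_\e(K).
\label{eq:loss}
\end{align}
The following proposition extends the productivity formula of Ref.~\cite{source} to networks with neutral variants.

\begin{prop}\label{prop:reduction}
Fix a network. The limits in Eq.~\eqref{eq:loss} exist almost surely, are not random, and do not depend on $u_0$. If the reactor starts in a steady state of some environment, then the lower and upper long-run averages of the output per cycle, $\phi\int_0^\tau X\,dt$, both equal $T\langle\pr\rangle_K+o(1)$ as $\tau\to\infty$, where
\begin{align}
\langle\pr\rangle_K:=\langle\pr^*\rangle-\gamma-\frac1T\sum_\e w_\e\,\ell_\e(K).
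\label{eq:prod}
\end{align}
The terms $\langle\pr^*\rangle=(\phi\tau/T)\sum_\e p_\e X_\e^*$ and $\gamma=T^{-1}\sum_{\e,\e'}p_{\e\e'}w_\e\ln(X^*_\e/X^*_{\e'})$ do not depend on the network.
\end{prop}

From now on, productivity means $\langle\pr\rangle_K$. For weights $v_\e\ge0$, define
\begin{align}
\HH(v):=-\EE\sum_\e v_\e p_{\e\vert Y}\ln\frac{v_\e p_{\e\vert Y}}{\sum_{\e'}v_{\e'}p_{\e'\vert Y}},
\label{eq:H}
\end{align}
omitting terms with $v_\e p_{\e\vert Y}=0$. Let $\HH_0(v)$ be the same expression with $p_\e$ in place of $p_{\e\vert Y}$. In this notation, the bounds of Ref.~\cite{source} with and without the side information $Y$ are
\begin{align}
\Pinfo=\langle\pr^*\rangle-\gamma-\HH(w)/T,\qquad
\Pinfo_0=\langle\pr^*\rangle-\gamma-\HH_0(w)/T .
\end{align}
The first corresponds to the bet $\pi_{\e\vert Y}\propto w_\e p_{\e\vert Y}$, which favors slow winners. We call $\Pinfo$ the \emph{information bound}.

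\subsubsection*{Maximal productivity at a given affinity}

For $F\ge0$, let
\begin{align}
\Pmax(F):=\sup_{\FF(K)\le F}\langle\pr\rangle_K,\qquad h_F:=\inf_{\FF(K)\le F}L(K),
\end{align}
where networks of all sizes are allowed. The number $h_F$ depends only on $F$ and the statistics of the environment.

\begin{thm}\label{thm:main}
For every stationary ergodic environment and every $F\ge0$,
\begin{align}
\Pmax(F)=\langle\pr^*\rangle-\gamma-\frac1T\,\max_{0\le\beta\le\min_\e w_\e}\big[\HH(w-\beta\one)+\beta h_F\big].
\label{eq:main}
\end{align}
In particular, $\Pmax(F)=\Pinfo$ if and only if
\begin{align}
h_F-h\le D\big(p_{E\vert Y}\Vert\pi_{E\vert Y}\big),
\label{eq:allowance}
\end{align}
where $D$ is the conditional Kullback--Leibler divergence. Moreover, $h\le h_F\le h+1+\ln2$, and $h_F\to h$ as $F\to\infty$.
\end{thm}

For equal rates, with $w_\e=w$, Eq.~\eqref{eq:main} reduces to
\begin{align}
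\Pmax(F)-\Pinfo_0=\frac wT\,\big[H(E)-h_F\big].
\label{eq:equal}
\end{align}
Thus $H(E)-h_F$ is the part of the information $I(E;Y)=H(E)-h$ that can be used at affinity $F$. For unequal rates, the best bet is a biased forecast, whose total loss exceeds $h$ by $D(p_{E\vert Y}\Vert\pi_{E\vert Y})$. Equation~\eqref{eq:allowance} says that a shortage of driving is harmless precisely when it fits within this margin.

Behind the theorem is a construction (Lemma~\ref{lem:graft}). To any network we attach trees of downhill reactions, which add no cycles. The trees act as clocks and can be programmed with any strategy of finite memory. They hold nearly all the mass, so they place the bets. They cannot renew themselves, however, so the total loss is set by the core that feeds them. A limit on driving therefore restricts the sum of the losses $\ell_\e$, and it places no further restriction on how this sum is divided among environments.

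\subsubsection*{Which correlations require driving}

To bound $h_F$, we form the matrix $\hat P_{\e\e'}=p_{\e\e'}/\sqrt{p_\e p_{\e'}}$ and decompose it as
\begin{align}
\hat P=\sqrt p\,\sqrt p^{\,\tp}+S_+-S_-+A .
\label{eq:split}
\end{align}
Here $A$ is the antisymmetric part of $\hat P$, and $S_\pm$ are the positive and negative spectral parts of the remaining symmetric matrix. The matrices $S_+$, $S_-$ and $A$ describe persistence, alternation and circulation, respectively. We call the environment \emph{persistent} if $S_+\neq0$. Equivalently, some real function $f$ has $\mathrm{Cov}[f(E_0),f(E_1)]>0$. Define
\begin{align}
G(F):=\ln\big(1+\trace S_++\xi\,\Vert A\Vert_1+\xi^2\trace S_-\big),\qquad
\xi:=\frac{F}{2\pi+\sqrt{4\pi^2+F^2}}\le\frac F{4\pi},
\end{align}
where $\Vert A\Vert_1$ is the sum of the singular values of $A$.

\begin{thm}\label{thm:bound}
For every stationary ergodic environment, $h_F\ge h+I(E_0;E_1)-G(F)$. For a Markov environment this reads
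\begin{align}
H(E)-h_F\le G(F).
\label{eq:bound}
\end{align}
\end{thm}

In this bound, persistence contributes without driving, circulation at first order in $F$, and alternation at second order. The next theorem identifies the Markov environments at the two extremes $h_0=H(E)$ and $h_0=h$.

\begin{thm}\label{thm:markov}
Let the environment be Markov.
\begin{enumerate}
\item[(a)] $h_0=H(E)$ if the environment is not persistent. If it is persistent, some detailed-balanced network with only $m$ species has $L(K)<H(E)$.
\item[(b)] $h_0=h$ if and only if $P$ is a limit of matrices $e^K$, where $K$ is an irreducible $m\times m$ rate matrix obeying detailed balance.
\item[(c)] If $h_F=h$, then every nonzero eigenvalue $\lambda$ of $P$, with $\arg\lambda\in(-\pi,\pi]$, satisfies
\begin{align}
2\pi\,\vert\arg\lambda\vert\le F\ln(1/\vert\lambda\vert).
\label{eq:spectral}
\end{align}
\end{enumerate}
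\end{thm}

For example, a fixed rotation through two, three or four seasons is perfectly predictable. It is not persistent, because $\cos(2\pi j/m)\le0$ for $0<j<m\le4$. At equal rates, no detailed-balanced network in such an environment does better than one that forgets everything in each cycle.

\subsubsection*{Generalists and short active phases}

The bound~\eqref{eq:bound} does not depend on exact ties between variants, or on complete selection. It extends to the standard model of bet hedging with arbitrary fitnesses, and to the reactor at finite $\tau$.

\begin{cor}\label{cor:robust}
Let the environment be Markov, and let $\FF(K)\le F$.
\begin{enumerate}
\item[(a)] Consider a population that evolves as $x\mapsto\mathrm{diag}[g(E_t)]\,e^Kx$, with arbitrary nonzero vectors $g(\e)\ge0$ of growth factors. Its long-run logarithmic growth rate satisfies
\begin{align}
\Lambda\le\Lambda_0+G(F),\qquad \Lambda_0:=\max_z\sum_\e p_\e\ln[z\cdot g(\e)],
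\end{align}
where $z$ ranges over probability vectors, that is, over memoryless strategies.
\item[(b)] In Eq.~\eqref{eq:ode}, assume only that $0\le\eta_{i,\e}\le\eta$, and that each species has $\eta_{i,\e}\le\eta-\Delta$ in all but at most one environment, where $\Delta\ge0$. Let $w=\phi/\eta$, and suppose that $w\le a<\mu$ initially. Then for every $\tau$, the upper long-run average of the output per unit time is almost surely at most
\begin{align}
\max\Big\{0,\ \Pinfo_0+\frac wT\Big[G(F)+\ln\big(1+(m-1)e^{-\Delta w\tau}\big)\Big]\Big\},
\end{align}
where $\Pinfo_0$ is evaluated at $\eta_\e=\eta$.
\end{enumerate}
\end{cor}

\subsection*{Application to two environments}

We now consider a Markov environment with two states, like the weak and strong light of Ref.~\cite{source}. Let $\rho=P_{11}+P_{22}-1$ be the second eigenvalue of $P$. The environment is anticorrelated when $\rho<0$. In that case $S_+=A=0$ and $\trace S_-=\vert\rho\vert$.

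\subsubsection*{Exchange with detailed balance}

\begin{cor}\label{cor:two}
Consider a two-state Markov environment. If $\rho\ge0$, then $\Pmax(0)=\Pinfo$. If $\rho<0$, then $\Pmax(0)$ is given by Eq.~\eqref{eq:main} with $h_0=H(E)$, and:
\begin{enumerate}
\item[(a)] $\Pmax(0)=\Pinfo_0$ if $\eta_1=\eta_2$;
\item[(b)] $\Pmax(0)>\Pinfo_0$ if $\eta_1\ne\eta_2$;
\item[(c)] $\Pmax(0)=\Pinfo$ if and only if $I(E_0;E_1)\le D(p_{E\vert Y}\Vert\pi_{E\vert Y})$.
\end{enumerate}
\end{cor}

As an illustration, take the winner rates $\eta_1=2.88$ and $\eta_2=11.2$ that Ref.~\cite{source} extracts from experiments on photocatalytic replicators~\cite{Liu}. (Our model omits the autocatalysis that this system shows in the dark.) The anticorrelated environment studied there has $p_{11}=0.3$, $p_{12}=p_{21}=0.35$ and $p_{22}=0$. We find $I(E_0;E_1)\approx0.199$ and $D\approx0.143$, so detailed balance keeps productivity below the information bound. The maximum in Eq.~\eqref{eq:main} lies at $\beta\approx0.28\,w_2$ and gives
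\begin{align}
\frac{\Pmax(0)-\Pinfo_0}{\Pinfo-\Pinfo_0}\approx0.96 .
\end{align}
In the same environment, this fraction is zero at $\eta_2=\eta_1$. It is exactly one once $\eta_2/\eta_1$ exceeds a threshold of about $5.04$.

\subsubsection*{Driven exchange}

At equal rates, any gain from alternation must come from driving. The next result shows that the exponent two in Theorem~\ref{thm:bound} is correct, and that the threshold~\eqref{eq:spectral} has the right order for weak correlations.

\begin{prop}\label{prop:driven}
Consider a two-state Markov environment with $p_1=p_2$ and $\rho<0$.
\begin{enumerate}
\item[(a)] There is $c_\rho>0$ such that, for all sufficiently small $F>0$,
\begin{align}
c_\rho\frac{F^2}{\ln^2(1/F)}\le H(E)-h_F\le\frac{\vert\rho\vert F^2}{16\pi^2}.
\end{align}
\item[(b)] Let $\kappa=\ln(1/\vert\rho\vert)$. Then $h_F=h$ requires $\kappa F\ge2\pi^2$. It holds if $\kappa>\pi$ and $F\ge4\ln[(\kappa+\pi)/(\kappa-\pi)]$.
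\end{enumerate}
Networks with four species give the lower bound in (a) and the sufficient condition in (b).
\end{prop}

As $\rho\to0$, the ratio of the sufficient to the necessary affinity in (b) tends to $4/\pi$.

\section*{Discussion}

We have determined how close specialist replicators with first-order exchange can come to the information bound of Ref.~\cite{source}, in terms of the single quantity $h_F$. Strong driving brings them arbitrarily close, for memories of any order. Without driving, at equal rates and in Markov environments, they gain from memory only if some feature of the environment persists. This suggests an experimental test. Under these conditions, a productivity above $\Pinfo_0$ in a nonpersistent environment shows that the exchange is driven, and Eqs.~\eqref{eq:equal} and~\eqref{eq:bound} convert the excess into a lower bound on the affinity. The species and their reactions need not be known.

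Our work belongs to the literature that applies Kelly's ideas to populations~\cite{KL,RL,Mayer,MC}. There the switching strategy is usually optimized without thermodynamic constraints. In particular, Marzen and Crutchfield~\cite{MC} showed that optimal memories are the predictive states of the environment, and our limit $h_F\to h$ is a chemical counterpart of their result. Yang, Kocher and Dill~\cite{YKD} express the gain from tracking through fluxes of the joint process of system and environment. Such fluxes can be present even when switching obeys detailed balance. Mattingly~\cite{Mattingly} assumes reversible inheritance and optimizes its relaxation times, mainly under weak selection. Corollary~\ref{cor:robust}(a) concerns a model with alternating growth and switching, and it holds for any strength of selection and any number of phenotypes.

A second line of work asks which processes a Markov network can \emph{generate}. It includes the embedding problem~\cite{Kingman}, the use of hidden states under time-dependent control~\cite{OKW}, and the detection of dissipation from dwell times~\cite{Tu}, for which bounds independent of the hidden architecture are now available~\cite{Aznagulov}. The best reversible approximation of a Markov chain in discrete time, without hidden states, was found by Wolfer and Watanabe~\cite{WW}. When $P=e^K$, Eq.~\eqref{eq:spectral} follows from the bound on coherent oscillations that was conjectured by Barato and Seifert~\cite{BS} and proved by Ohga, Ito and Kolchinsky~\cite{OIK}. Theorem~\ref{thm:markov}(c) shows that it also constrains networks that merely predict the environment, with an unbounded number of hidden species. Our proofs use the inequality of Ref.~\cite{OIK} and the operator bounds of Refs.~\cite{AZ,CP}. They also use the idea of describing growth through the statistics of ancestral lineages~\cite{BG,KS}.

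Several limitations should be kept in mind. We have evaluated $h_F$ exactly only in the cases stated above, and elsewhere we have bounds. The networks that we construct for Eq.~\eqref{eq:main} are large, and the limit of long active phases is taken before the size grows. Their downhill reactions release free energy that is ultimately supplied by autocatalysis, which is irreversible in Eq.~\eqref{eq:ode}. So $F=0$ means that the exchange is undriven, and not that the reactor as a whole is free of dissipation. Finally, our results do not cover nonlinear exchange, in which replicators could make a fuel for their own interconversion. It would be interesting to know the simplest such metabolism that can exploit alternation at equal rates.

\section*{Methods}

It is convenient to follow a single molecule that jumps between species with rate matrix $K$. The probability that its labels at times $1,\dots,n$ spell the word $\e_1^n=\e_1\cdots\e_n$ is
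\begin{align}
Z(\e_1^n)=\one^\tp\Pi_{\e_n}M\cdots\Pi_{\e_1}Mu_0 .
\end{align}
By Eq.~\eqref{eq:filter}, $Z(E_1^n)=q_1\cdots q_n$. Since $K$ is irreducible, all entries of $M$ are positive, and $\min_{ij}M_{ij}\le q_t\le1$. Changing $u_0$ changes $Z$ by a bounded factor. Once the limits~\eqref{eq:loss} are established, it follows that $-n^{-1}\ln Z(E_1^n)\to L(K)$ almost surely and in mean.

\subsection*{Derivation of the productivity formula, Proposition~\ref{prop:reduction}}

Let $z_t=Mu_{t-1}$ be the composition at the start of an active phase, so that $z_{t+1}\propto M\Pi_{E_t}z_t$. Restricting positive vectors to a subset of coordinates does not increase their distance in Hilbert's projective metric, and a positive matrix contracts this distance by a fixed factor~\cite{Birkhoff}. Hence $z_t$ converges exponentially fast to a stationary function of the past. Therefore
\begin{align}
\ell_\e(K)=-\EE\big[p_{\e\vert Y}\ln q_K(\e\vert Y)\big]
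\label{eq:stationary}
\end{align}
by the ergodic theorem, for a function $q_K$ that is bounded away from zero and has $\sum_\e q_K(\e\vert Y)\le1$.

Now consider an active phase in environment $\e$. Let $x^+$ be the total concentration of the species with label $\e$. Integrating $d\ln x^+/dt=\eta_\e(\mu-X)-\phi$ gives, as in Ref.~\cite{source},
\begin{align}
\phi\int_0^\tau X\,dt=\phi\tau X_\e^*+w_\e\ln\frac{x^+(0)}{x^+(\tau)}.
\label{eq:cycle}
\end{align}
Suppose that $X(0)$ lies in a small neighborhood of some $X^*_{\e'}$. Let $\bar\eta=\sum_i\eta_{i,\e}x_i/X\le\eta_\e$. From $\dot a=X(\phi-\bar\eta a)$ we get $a\ge\min\{a(0),w_\e\}$. The winners start with a share of at least $\min M_{ij}$, so the share of the other species decays exponentially, and $\bar\eta\to\eta_\e$. The ratios among winners stay constant. The linear equation $d(1/X)/dt=\bar\eta-(\bar\eta\mu-\phi)/X$ then gives $X\to X_\e^*$. These limits are uniform over the initial conditions considered.

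Thus, for large $\tau$, every active phase ends with $X=X_\e^*+o(1)$, and every cycle changes the composition according to $z\mapsto M\Pi_\e z$ up to an error $o(1)$. By contraction, these errors do not accumulate. So $x^+(0)=q_tX^*_{E_{t-1}}+o(1)$ and $x^+(\tau)=X^*_{E_t}+o(1)$, uniformly in $t\ge2$. Averaging Eq.~\eqref{eq:cycle} gives Eq.~\eqref{eq:prod}. \qed

\subsection*{Derivation of the maximal productivity, Theorem~\ref{thm:main}}

A \emph{finite strategy} is a function $q(\e\vert y)>0$ of the last $k\ge1$ environments $y$, with $\sum_\e q(\e\vert y)\le1$. Its losses $\ell_\e(q)$ are defined as in Eq.~\eqref{eq:stationary}, and $L(q)$ is their sum.

\subsubsection*{Attaching a strategy to a network}

\begin{lem}\label{lem:graft}
Let $K_0$ be a network and let $q$ be a finite strategy with $L(q)\ge L(K_0)$. For every $\delta>0$ there is a network $K$ with $\FF(K)=\FF(K_0)$ and $\vert\ell_\e(K)-\ell_\e(q)\vert\le m\delta$ for all $\e$.
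\end{lem}

\begin{proof}
\emph{Construction.} Put $\sigma=L(q)-L(K_0)+\delta>0$. We use two large integers, $N>k$ and $r$, where $N$ is chosen first. For a word $y$ of environments with $k\le\vert y\vert<N$, let $q(\e\vert y)$ be determined by its last $k$ letters. Set $q(\e\vert y)=1/m$ if $\vert y\vert<k$, and $q(\e\vert y)=0$ if $\vert y\vert\ge N$.

For each word with $1\le\vert y\vert\le N$, take a path of $r$ new species, all labeled by the last letter of $y$. Each converts to the next at rate $r$. The last one converts to the first species of the path of $y\e$ at rate $r\,q(\e\vert y)$. It also converts to an unlabeled leaf of its own at rate $r[1-\sum_\e q(\e\vert y)]$, if this rate is positive.

Call $K_0$ the core. Give each core species a separate copy of this structure, and let it convert to the first species of each one-letter word at rate $\sigma/m$. Give every new reaction a reverse with rate $1/r$. We have only attached trees, so $\FF(K)=\FF(K_0)$.

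\emph{Total loss.} Every core species leaves the core at the same rate $\sigma$. Hence $M\ge e^{-\sigma}e^{K_0}$ entrywise on the core, and
\begin{align}
L(K)\le L(K_0)+\sigma=L(q)+\delta .
\label{eq:total}
\end{align}
It now suffices to prove that $\ell_\e(K)\ge\ell_\e(q)-\delta$ for each $\e$, since the matching upper bounds then follow from Eq.~\eqref{eq:total}.

\emph{The core keeps a positive share.} Let $W=N+1$ and $b=e^{-\sigma}\min_{ij}(e^{K_0})_{ij}$. A molecule that starts anywhere in a tree needs at most $Nr$ forward steps to reach a leaf. These occur at rate $r$, while backward steps occur at rate $1/r$. So the molecule is in a leaf at time $W$, except with a probability of at most $\zeta_r$, where $\zeta_r\to0$ as $r\to\infty$.

Let $\psi_t$ be the share of the core in $u_t$. Apply the next $W$ matrices $\Pi_{E_s}M$ to $u_t$ without normalizing. The resulting mass in the core is at least $b^W\psi_t$. The total mass is at most $\psi_t+\zeta_r$, because leaves are unlabeled. Hence
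\begin{align}
1/\psi_{t+W}\le b^{-W}(1+\zeta_r/\psi_t).
\end{align}
Once $\zeta_r\le b^W/2$, it follows that $\psi_t\ge b^W/3$ for all large $t$. This bound does not depend on $r$.

\emph{The trees place the bets.} Start a molecule in the core, with distribution $v$. Let $Z_0$ be the word probability for $K_0$ started from $v$, and put $C_j=e^{-\sigma j}Z_0(\e_1^j)$, with $C_0=1$. This is the probability of remaining in the core until time $j$ and spelling $\e_1^j$. As $r\to\infty$, the time spent on each path tends to one in probability, and backward steps disappear. The exit time from the core has a continuous distribution. So a molecule that exits during $(j-1,j)$ occupies, at time $n$, a word of length $n-j+1$, or else a leaf. Its word probabilities for $n\le W+1$ therefore converge, uniformly in $v$, to
\begin{align}
Z_\infty(\e_1^n)=C_n+(1-e^{-\sigma})\sum_{j=1}^nC_{j-1}\,\Theta(\e_j^n),\qquad
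\Theta(\e_j^n):=\prod_{s=j}^nq(\e_s\vert\e_j^{s-1}).
\label{eq:ideal}
\end{align}
Let $y$ consist of the last $k$ letters of $\e_1^W$. For $j\le W-k+1$ we have $\Theta(\e_j^{W+1})\le q(\e_{W+1}\vert y)\,\Theta(\e_j^W)$. The remaining terms of $Z_\infty(\e_1^{W+1})$ describe molecules that are still in the core at time $W-k+1$, so their sum is at most $C_{W-k+1}$. Bounding $Z_\infty(\e_1^W)$ from below by its term $j=2$, we obtain
\begin{align}
\frac{Z_\infty(\e_1^{W+1})}{Z_\infty(\e_1^W)}\le q(\e_{W+1}\vert y)+R_N(\e_1^W),\qquad
R_N:=\max_v\frac{C_{W-k+1}}{(1-e^{-\sigma})\,C_1\,\Theta(\e_2^W)} .
\label{eq:ratio}
\end{align}
Along the actual environment, almost surely,
\begin{align}
N^{-1}\ln R_N(E_1^W)\to-\sigma-L(K_0)+L(q)=-\delta .
\end{align}
Hence $\EE\min\{1,R_N\}\to0$ as $N\to\infty$.

Finally, take a large $t$. Let $v$ be the normalized core part of $u_t$, and put $\e_s=E_{t+s}$. The molecules that start in the trees contribute at most $\zeta_r$, so
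\begin{align}
q_{t+W+1}=\frac{\psi_tZ_\infty(\e_1^{W+1})+o(1)}{\psi_tZ_\infty(\e_1^W)+o(1)}\qquad(r\to\infty),
\end{align}
uniformly in $t$. Since $\psi_tZ_\infty(\e_1^W)\ge b^{2W}/3$, Eq.~\eqref{eq:ratio} and $q_t\le1$ give
\begin{align}
q_{t+W+1}\le q(\e_{W+1}\vert y)+\min\{1,R_N\}+o(1).
\end{align}
Let $q_{\min}$ be the smallest value of the original strategy. Taking logarithms and averaging over time yields
\begin{align}
\ell_\e(K)\ge\ell_\e(q)-\big[\EE\min\{1,R_N\}+o(1)\big]/q_{\min}.
\end{align}
The correction is below $\delta$ if first $N$ and then $r$ are large.
\end{proof}

\subsubsection*{Optimizing the losses}

Let $\mathcal L\subset\mathbb R^m$ be the set of loss vectors of finite strategies. It is convex, because a weighted geometric mean of two finite strategies is a finite strategy. It is closed under adding nonnegative vectors, because $q(\e\vert\cdot)$ can be multiplied by any constant in $(0,1]$. We claim that
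\begin{align}
\inf_{\ell\in\mathcal L}v\cdot\ell=\HH(v)\qquad(v\ge0).
\label{eq:support}
\end{align}
Indeed, by Gibbs' inequality the infimum over strategies of memory $k$ is Eq.~\eqref{eq:H} with $Y$ truncated to $k$ letters. It decreases to $\HH(v)$ by martingale convergence, since the integrand is a bounded continuous function of $p_{\cdot\vert Y}$. If $v$ has a negative entry, the infimum is $-\infty$.

Gibbs' inequality also applies to Eq.~\eqref{eq:stationary}. For $\FF(K)\le F$ and $0\le\beta\le\min w_\e$, it gives
\begin{align}
w\cdot\ell(K)=(w-\beta\one)\cdot\ell(K)+\beta L(K)\ge\HH(w-\beta\one)+\beta h_F .
\end{align}
Conversely, let $L_0>h_F$, and choose a core with $\FF(K_0)\le F$ and $L(K_0)\le L_0$. By Lemma~\ref{lem:graft},
\begin{align}
\inf_{\FF(K)\le F}w\cdot\ell(K)
&\le\inf\{w\cdot\ell:\ \ell\in\mathcal L,\ \one\cdot\ell\ge L_0\}\nonumber\\
&=\max_{0\le\beta\le\min w_\e}\big[\HH(w-\beta\one)+\beta L_0\big].
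\end{align}
The equality is Lagrange duality, which applies because $\mathcal L$ is convex and contains points with $\one\cdot\ell>L_0$. Letting $L_0\downarrow h_F$ proves Eq.~\eqref{eq:main}.

The bracket in Eq.~\eqref{eq:main} is concave in $\beta$, by Eq.~\eqref{eq:support}. Differentiating Eq.~\eqref{eq:H}, we find that its slope at $\beta=0$ is
\begin{align}
h_F+\EE\sum_\e p_{\e\vert Y}\ln\pi_{\e\vert Y}=h_F-h-D(p_{E\vert Y}\Vert\pi_{E\vert Y}).
\end{align}
The maximum equals $\HH(w)$ exactly when this slope is nonpositive, which is Eq.~\eqref{eq:allowance}.

\subsubsection*{The range of $h_F$}

Gibbs' inequality gives $h_F\ge h$. For the other two claims, choose a normalized finite strategy $q$ with $L(q)\le h+\delta$. Let $Q$ be the Markov chain on words of length $k$ that appends the letter $\e$ with probability $q(\e\vert y)$ and drops the oldest letter. Label each word by its last letter.

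Let $Q^\dagger$ be the time reversal of $Q$. Then $K=(Q+Q^\dagger)/2-\Id$ obeys detailed balance, and the exponential series gives $e^K\ge Q/(2e)$ entrywise. Hence $h_F\le h_0\le h+\delta+1+\ln2$.

For strong driving, replace each word by a path of $r\ge3$ species with forward rate $r$. Let the last species of $y$ convert to the first species of $y'$ at rate $rQ_{y'y}$. The steps of a molecule form a Poisson process of rate $r$, independent of the letters that it draws. Start the molecule in the middle of a path, and consider $n_r=\lceil\sqrt r\rceil$ units of time. By Stirling's formula, it makes exactly $rn_r$ steps with a probability of order $r^{-3/4}$. By the Chernoff bound, the probability that its step count deviates from the mean by more than $r/3$ at any of these $n_r$ integer times is exponentially small in $\sqrt r$. So with probability at least $cr^{-3/4}$, for a constant $c>0$, it advances by one word per unit time and ends in the middle of a path.

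Now add reverse reactions with rate $1/r$. This makes the affinity finite and lowers the entries of $M$ by at most the factor $e^{-m/r}$. Concatenating blocks gives
\begin{align}
L(K)\le L(q)+n_r^{-1}\ln(r^{3/4}/c)+m/r .
\end{align}
Letting $r\to\infty$ and $\delta\to0$ completes the proof of Theorem~\ref{thm:main}. \qed

\subsection*{Derivation of the thermodynamic bounds}

\subsubsection*{Compressing a network to $m$ dimensions}

The next lemma removes the dependence on network size. It applies to any stochastic matrix $M$ with positive entries and labeled states. Let $L$ be its total loss and $\omega$ its stationary distribution, and put $\hat M_{ij}=M_{ij}\sqrt{\omega_j/\omega_i}$. By Jensen's inequality, $\hat M$ has Euclidean operator norm at most one. We write $p^{(k)}$ for the distribution of $(E_k,E_0)$, and we use $D(p\Vert J)=\sum p\ln(p/J)$ also when $J$ is not normalized.

\begin{lem}\label{lem:compress}
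There is a matrix $U$ with $m$ orthonormal, nonnegative columns such that, for all $k\ge1$,
\begin{align}
D\big(p^{(k)}\Vert J^{(k)}\big)\le k(L-h),\qquad
J^{(k)}_{\e\e'}:=\sqrt{p_\e p_{\e'}}\,\big(U^\tp\hat M^kU\big)_{\e\e'} .
\end{align}
The entries of $J^{(k)}$ sum to at most one.
\end{lem}

\begin{proof}
Draw $E_0^n$ from the environment. Then draw a path $i_0^n$ of the stationary chain $M$, conditioned on having these labels. This path is the ancestry of a typical surviving molecule. Call its distribution $\nu_n$. Its divergence from the unconditioned chain equals the divergence between the two distributions of labels, which is $n(L-h)+o(n)$.

For a distribution $\nu$ of $i_0^j$, define
\begin{align}
d_j(\nu):=-H_\nu(i_j\vert i_0^{j-1})-\EE_\nu\ln M_{i_ji_{j-1}} .
\end{align}
This function is nonnegative, continuous and convex. Expand the divergence above by the chain rule. All terms are nonnegative. Since conditioning reduces entropy, the term at time $t\ge j$ is at least $d_j$ of the distribution of $i_{t-j}^t$.

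Average the block distributions of $\nu_n$ over time, and pass to a subsequence along which these averages converge for all block lengths. The limit is a stationary process $\nu$ whose labels are distributed as the environment. By convexity, $d_j(\nu)\le L-h$ for each $j$. Summing over $j\le k$ gives
\begin{align}
\EE_\nu\ln\frac{\nu(i_0^k)}{M_{i_ki_{k-1}}\cdots M_{i_1i_0}\,\nu_{i_0}}\le k(L-h),
\label{eq:ancestral}
\end{align}
where $\nu_i$ is the one-time marginal. Compare the denominator with
\begin{align}
\Gamma(i_0^k):=\sqrt{\nu_{i_k}}\,\hat M_{i_ki_{k-1}}\cdots\hat M_{i_1i_0}\sqrt{\nu_{i_0}} .
\end{align}
Their logarithms differ by $\frac12\ln(\nu_{i_k}/\omega_{i_k})-\frac12\ln(\nu_{i_0}/\omega_{i_0})$, which has mean zero by stationarity. So Eq.~\eqref{eq:ancestral} remains true with $\Gamma$ in the denominator.

Let column $\e$ of $U$ be $\Pi_\e\sqrt\nu/\sqrt{p_\e}$. These columns have disjoint supports and unit norm. The sum of $\Gamma$ over paths with initial label $\e'$ and final label $\e$ is $J^{(k)}_{\e\e'}$. The log-sum inequality now proves the bound. The entries of $J^{(k)}$ sum to $\sqrt\nu^{\,\tp}\hat M^k\sqrt\nu\le1$.
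\end{proof}

\subsubsection*{Three known inequalities}

The numerical range of a matrix $B$ is the set of numbers $z^*Bz$ for complex unit vectors $z$. For a network, put $\hat K_{ij}=K_{ij}\sqrt{\omega_j/\omega_i}$, so that $\hat M=e^{\hat K}$. We use the following published results.

(i) If $\FF(K)\le F$, then all real vectors $x,y$ satisfy~\cite[Eqs.~(3) and (6)]{OIK}
\begin{align}
\vert y^\tp\hat Kx-x^\tp\hat Ky\vert\le\frac F\pi\sqrt{(x^\tp\hat Kx)(y^\tp\hat Ky)},
\end{align}
and both factors under the root are nonpositive. Taking $z=x+iy$, we see that the numerical range of $-\hat K$ lies in the sector $\vert\arg\zeta\vert\le\alpha$, where $\tan\alpha=F/2\pi$.

(ii) If the numerical range of $-\hat K$ lies in this sector, then the Hermitian part of $e^{\hat K}$ is bounded below by $-\tan^2(\alpha/2)$, and its anti-Hermitian part has norm at most $\tan(\alpha/2)$~\cite[Theorem~3.4 and the remarks after it]{AZ}.

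(iii) For an entire function $f$, the norm of $f(B)$ is at most $1+\sqrt2$ times the maximum of $\vert f\vert$ on the numerical range of $B$~\cite{CP}.

Note that $\tan(\alpha/2)=\xi$. By (i) and (ii), the symmetric and antisymmetric parts of $B=\hat M$ satisfy
\begin{align}
-\xi^2\,\Id\preceq B_{\rm s}\preceq\Id,\qquad\Vert B_{\rm a}\Vert\le\xi .
\label{eq:three}
\end{align}
These inequalities pass from $B$ to $V^\tp BV$ whenever $V$ is real and $\Vert V\Vert\le1$.

\subsubsection*{Proof of Theorem~\ref{thm:bound}}

Let $\FF(K)\le F$ and $B=U^\tp\hat MU$. Lemma~\ref{lem:compress} with $k=1$ and Jensen's inequality give
\begin{align}
L(K)-h\ge I(E_0;E_1)-\sum_{\e,\e'}p_{\e\e'}\ln\frac{B_{\e\e'}}{\sqrt{p_\e p_{\e'}}}
\ge I(E_0;E_1)-\ln\trace(\hat P^\tp B).
\end{align}
By Eqs.~\eqref{eq:split} and~\eqref{eq:three},
\begin{align}
\trace(\hat P^\tp B)=\sqrt p^{\,\tp}B_{\rm s}\sqrt p+\trace(S_+B_{\rm s})-\trace(S_-B_{\rm s})+\trace(A^\tp B_{\rm a})\le e^{G(F)}.
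\end{align}
For a Markov environment, $h+I(E_0;E_1)=H(E)$. \qed

This argument applies to every positive stochastic matrix for which $\hat M$ satisfies Eq.~\eqref{eq:three}.

\subsubsection*{Proof of Theorem~\ref{thm:markov}}

A network that consists of one species per environment has $L(K)=-\sum p_{\e\e'}\ln M_{\e\e'}$.

(a) The networks $K=\kappa(p\one^\tp-\Id)$ with $\kappa\to\infty$ show that $h_0\le H(E)$. If $S_+=0$, then $G(0)=0$, and Theorem~\ref{thm:bound} gives equality.

Otherwise, choose $f$ with mean zero, variance one and $\rho_f:=\EE[f(E_0)f(E_1)]>0$. Fix $0<\delta<1/\max_\e f_\e^2$, and take the rates $K_{\e\e'}=\kappa p_\e(1+\delta f_\e f_{\e'})$ for $\e\ne\e'$. They obey detailed balance. The eigenvalues of $K$ are $0$ on $p$, $-\kappa(1-\delta)$ on $(p_\e f_\e)$, and $-\kappa$ otherwise. Therefore
\begin{align}
M_{\e\e'}=p_\e\big(1+e^{-\kappa(1-\delta)}f_\e f_{\e'}\big)+O(e^{-\kappa}).
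\end{align}
For large $\kappa$, this gives $L(K)=H(E)-[\rho_f+o(1)]e^{-\kappa(1-\delta)}<H(E)$.

For (b) and (c), suppose that $h_F=h$. Take networks $K_n$ with $\FF(K_n)\le F$ and $L(K_n)\to h$. Lemma~\ref{lem:compress} and Pinsker's inequality give $J_n^{(k)}\to p^{(k)}$ for each $k$. For a Markov environment, $p^{(k)}_{\e\e'}=\sqrt{p_\e p_{\e'}}\,(\hat P^k)_{\e\e'}$. Hence
\begin{align}
U_n^\tp f(\hat M_n)\,U_n\to f(\hat P)\qquad\text{for every polynomial }f.
\label{eq:poly}
\end{align}

(b) If $F=0$, each $\hat M_n$ is symmetric with spectrum in $[0,1]$, and so is $\hat P$. By the Weierstrass theorem, Eq.~\eqref{eq:poly} extends to $f(x)=x^s$ for every $s>0$. The matrices $\hat M_n^s=e^{s\hat K_n}$ and $U_n$ have nonnegative entries, so $\hat P^s$ does too. Also $\hat P^s\sqrt p=\sqrt p$. Thus
\begin{align}
P_s:=\mathrm{diag}(\sqrt p)\,\hat P^s\,\mathrm{diag}(\sqrt p)^{-1}
\end{align}
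is a reversible stochastic matrix. The rate matrix $j(P_{1/j}-\Id)$ obeys detailed balance, and it is irreducible because $P_{1/j}^{\,j}=P$ is. Its exponential tends to $P$ as $j\to\infty$, since $\exp[j(\lambda^{1/j}-1)]\to\lambda$ for all $\lambda\in[0,1]$.

Conversely, if $e^{K_n}\to P$, then $L(K_n)\to-\sum p_{\e\e'}\ln P_{\e\e'}=h$.

(c) Let $\Sigma$ consist of $0$ and the points $e^{-\zeta}$ with $\zeta$ in the closed sector $\vert\arg\zeta\vert\le\alpha$. Its nonzero points satisfy Eq.~\eqref{eq:spectral}. By (i), (iii) and Eq.~\eqref{eq:poly}, every polynomial obeys
\begin{align}
\Vert f(\hat P)\Vert\le(1+\sqrt2)\max_\Sigma\vert f\vert .
\end{align}
The set $\Sigma$ is compact and star-shaped about $0$, so its complement is connected. If an eigenvalue $\lambda$ lay outside $\Sigma$, Runge's theorem would give a polynomial close to $1$ at $\lambda$ and close to $0$ on $\Sigma$. This contradicts $\vert f(\lambda)\vert\le\Vert f(\hat P)\Vert$. \qed

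\subsubsection*{Proof of Corollary~\ref{cor:robust}}

(a) Let $z$ attain $\Lambda_0$, and put $b_i(\e)=p_\e g_i(\e)/[z\cdot g(\e)]$. The optimality conditions for $z$ state that $\sum_\e b_i(\e)\le1$ for every $i$~\cite{CT}. Assign the remainder to $b_i(\varnothing)$, where $\varnothing$ stands for no label.

On the pairs $(i,\e)$ with $b_i(\e)>0$, labeled by their second entry, define the positive stochastic matrix $M'_{(i,\e),(j,\e')}=b_i(\e)M_{ij}$. Its stationary distribution is $\omega_ib_i(\e)$. Hence $\hat M'=V\hat MV^\tp$, where $V$ is the isometry with nonzero entries $V_{(i,\e),i}=\sqrt{b_i(\e)}$. So $\hat M'$ satisfies Eq.~\eqref{eq:three}, and its total loss obeys $L'\ge H(E)-G(F)$.

The word probabilities of $M'$ are given by products of the matrices $\mathrm{diag}[b(\e)]M$. These differ from $\mathrm{diag}[g(\e)]M$ only by the scalar factors $p_\e/[z\cdot g(\e)]$. Therefore $\Lambda=\Lambda_0+H(E)-L'\le\Lambda_0+G(F)$.

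(b) The equation $\dot a=X(\phi-\bar\eta a)$ preserves $a\ge w$. Thus the integral $\mathcal A_t$ of $a$ over active phase $t$ is at least $w\tau$. In that phase, $x_i$ is multiplied by at most $e^{\eta\mathcal A_t-\phi\tau}g_i(E_t)$. Here $g_i(\e)=e^{-\Delta w\tau}$, except in at most one environment, where $g_i(\e)=1$. For these growth factors, part (a) and Gibbs' inequality give
\begin{align}
\Lambda\le\bar\Lambda:=-H(E)+\ln\big(1+(m-1)e^{-\Delta w\tau}\big)+G(F).
\end{align}
Let $X_n$ be the total concentration after $n$ cycles. Then
\begin{align}
\ln(X_n/X_0)\le\sum_{t\le n}(\eta\mathcal A_t-\phi\tau)+n\bar\Lambda+o(n).
\end{align}
The output of these cycles is $\phi\sum_{t\le n}(\mu\tau-\mathcal A_t)$, which is therefore at most
\begin{align}
n\big[\phi\tau(\mu-w)+w\bar\Lambda\big]+w\ln(X_0/X_n)+o(n).
\end{align}
Fix $0<\delta<X_0$, and apply this bound at the last $n'\le n$ with $X_{n'}\ge\delta$. Cycle $n'+1$ has bounded output, and each later cycle yields at most $\phi\tau e^{\eta\mu\tau}\delta$. Divide by $nT$, let $n\to\infty$, and then let $\delta\to0$. \qed

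\subsection*{Two environments}

\subsubsection*{Proof of Corollary~\ref{cor:two}}

We have $P=p\one^\tp+\rho(\Id-p\one^\tp)$. For $\rho>0$, this equals $e^K$ with $K=\ln(1/\rho)(p\one^\tp-\Id)$, and $\rho=0$ is a limiting case. So for $\rho\ge0$ we have $h_0=h$, and Eq.~\eqref{eq:allowance} holds.

For $\rho<0$, Theorem~\ref{thm:markov}(a) gives $h_0=H(E)$. Parts (a) and (c) then follow from Eqs.~\eqref{eq:equal} and~\eqref{eq:allowance}. For (b), we must show that $\HH(w-\beta\one)+\beta H(E)<\HH_0(w)$ for each admissible $\beta$. At $\beta=0$ this holds because $\pi_{E\vert Y}$ depends on $Y$. For $\beta>0$, let $q$ be the memoryless bet $q_\e\propto w_\e p_\e$. It differs from $p$, so $L(q)>H(E)$. Hence
\begin{align}
\HH(w-\beta\one)+\beta H(E)<(w-\beta\one)\cdot\ell(q)+\beta L(q)=\HH_0(w).
\end{align}
This proves (b). \qed

\subsubsection*{Proof of Proposition~\ref{prop:driven}}

The upper bound in (a) follows from $G(F)=\ln(1+\vert\rho\vert\xi^2)$. The necessary condition in (b) is Eq.~\eqref{eq:spectral} for $\lambda=\rho$.

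For the constructions, write the environment as $s_t=\pm1$. Take four species $(f,g)\in\{\pm1\}^2$, with label $f$. Let $f$ flip at rate $(\kappa_1-\theta fg)/2$, and let $g$ flip at rate $(\kappa_2+\theta fg)/2$, where $0<\theta<\min\{\kappa_1,\kappa_2\}$. The only cycle has affinity
\begin{align}
\FF=2\ln\frac{\kappa_1+\theta}{\kappa_1-\theta}+2\ln\frac{\kappa_2+\theta}{\kappa_2-\theta}.
\end{align}
An inactive phase multiplies the population mean $\langle fg\rangle$ by $e^{-\kappa_1-\kappa_2}$. It multiplies the vector $(\langle f\rangle,\langle g\rangle)^\tp$ by
\begin{align}
\exp\begin{pmatrix}-\kappa_1&\theta\\-\theta&-\kappa_2\end{pmatrix}=:\begin{pmatrix}x&y\\-y&z\end{pmatrix}.
\end{align}
After active phase $t$ we have $\langle f\rangle=s_t$, $\langle g\rangle=:g_t$ and $\langle fg\rangle=s_tg_t$. Equation~\eqref{eq:filter} becomes
\begin{align}
2q_{t+1}=1+s_{t+1}(xs_t+yg_t),\qquad
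g_{t+1}=\frac{zg_t-ys_t+e^{-\kappa_1-\kappa_2}s_ts_{t+1}g_t}{2q_{t+1}}.
\label{eq:four}
\end{align}

For (b), take $\kappa_1=\kappa_2=\kappa$ and $\theta=\pi$. Then $y=0$ and $x=-e^{-\kappa}=\rho$. So $q_{t+1}$ is exactly the transition probability of the environment, and $L(K)=h$.

For (a), take $\theta=F/5$, $\kappa_1=3\ln(1/\theta)$ and $\kappa_2=1$. As $F\to0$ we have $\FF\sim4\theta$, so $\FF\le F$. Diagonalizing the $2\times2$ matrix gives $y\sim\theta/(e\kappa_1)$ and $z\to1/e$. The determinant is $xz+y^2=\theta^3/e=o(y^2)$, so $x=-y^2/z+o(y^2)$.

Since $\vert g_t\vert\le1$, we have $2q_{t+1}=1+O(y)$. The second recursion in Eq.~\eqref{eq:four} thus reads $g_{t+1}=[z+O(y)]g_t-ys_t+O(y^2)$. After a transient, $g_t=-y\sum_{j\ge1}z^{j-1}s_{t-j}+O(y^2)$, and therefore
\begin{align}
\ln(2q_{t+1})=-\frac{y^2}z\sum_{j\ge0}z^js_{t+1}s_{t-j}+o(y^2),
\end{align}
uniformly in the environmental sequence. Using $\EE[s_{t+1}s_{t-j}]=\rho^{j+1}$, we conclude that
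\begin{align}
H(E)-L(K)=\frac{\vert\rho\vert\,y^2}{z(1+z\vert\rho\vert)}+o(y^2).
\end{align}
This is of order $F^2/\ln^2(1/F)$. \qed

\end{document}
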